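# The Limits of Reduction in Typed Dynamic Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kishida's sheaf semantics reduces first-order dynamic epistemic logic to its static base. We ask whether the reduction survives the addition of function types, interpreted as exponentials of sheaves both before and after each update. Over S4 frames it is replaced by a strict hierarchy. For each $k\ge1$, one update of width $k+1$, followed by one function quantifier, separates two finite models that agree on all simply typed sentences whose composite updates have width at most $k$. Even a single public announcement cannot be eliminated, and adding sums, quotients, subtypes and dependent products to the static language does not help. On the other hand, a type of propositions restores reduction. Without that type, reduction holds over a class of preorders closed under subframes and products exactly when all its members are equivalence relations.

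## 1 Introduction

Dynamic epistemic logic (DEL) is usually studied by *reduction*: a statement about an updated model is rewritten as a static statement about the original one. Kishida [Kis17] extended this method to first-order logic. He interprets individuals in a Kripke sheaf, updates the sheaf by pullback, and obtains the reduction axiom

$$[E,e]\,\forall x.\varphi\;\equiv\;\forall x.\,[E,e]\varphi. \tag{1}$$

The first-order and dynamic structures thus combine as independent modules. He proposes typed and higher-order DEL as further applications of the approach.

The goal of this paper is to find how far the reduction extends in that direction. Kripke sheaves form a cartesian closed category, so function types already have a standard meaning. But a function at a world must act coherently on all accessible worlds. Quantifying over functions therefore detects how those worlds are connected, and an update can change their connections in ways that no static formula predicts.

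Section 2 sets up the typed logic, with one modality, over preorders. Section 3 shows that one public announcement cannot be eliminated even with a rich supply of predicative type constructors. It also gives a model whose static simply typed theory is decidable, but in which one announcement makes true arithmetic of all finite orders interpretable.

Section 4 contains the main result. Measure a formula by the largest antichain in the products of its nested event frames. Then every increase of this *width* adds expressive power, and raising the order of types cannot compensate for it. The examples are finite and have expanding domains of at most two individuals.

Section 5 proves the matching positive results. Reduction holds with a type of propositions, and it holds without one for constant domains and for S5. Over S4, then, reduction holds for first-order logic, fails for simple types, and holds again for full higher-order logic. We also show that it fails for simple types over K. Section 6 discusses earlier work, and Section 7 concludes.

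As in [Kis17], standard results are labelled "Facts".

## 2 A Typed Look at Kripke-Sheaf Semantics

This section adds function types to the semantics of [Kis17]. Until Theorem 5, all frames are nonempty preorders. The *components* of a subset of a frame are the classes of the equivalence relation generated by $\le$ within that subset.

### 2.1 Function Types

A *sheaf* $A$ on $X$ is a functor $X\to\mathbf{Sets}$. It has fibers $A_w$ and, for $w\le v$, *transports* $a\mapsto a|v$ from $A_w$ to $A_v$. These are the Kripke sheaves whose total frame is also a preorder.

Products are fiberwise. The exponential $(A\to B)_w$ consists of the families $(f_v:A_v\to B_v)_{v\ge w}$ that are *natural*:

$$f_{v'}(a|v')=f_v(a)|v'\qquad(w\le v\le v',\ a\in A_v).$$

Transport restricts the family, and application at $w$ uses $f_w$ [MM92, I.6].

The *simple types* are generated from the type $\iota$ of individuals by $\times$ and $\to$. Terms are those of the typed $\lambda$-calculus with pairs, over a first-order signature. *Static formulas* are built from relational atoms and equations of any type by $\neg$, $\wedge$, $\Box$ and quantifiers of any type. This is the $\lambda$-logic of Awodey and Butz [AB00] with a modality added.

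A *model* $M$ on $X$ interprets $\iota$ by a sheaf $D$ with nonempty fibers, function symbols by natural maps, and relation symbols by arbitrary relations on each $D_w$. Propositional letters are nullary relation symbols. At $w$, quantifiers of type $A$ range over $A_w$, equality is equality in $A_w$, and

$$M,w\models\Box\varphi[\bar a]\iff M,v\models\varphi[\bar a|v]\text{ for all }v\ge w.$$

In our examples, unmentioned relation symbols are empty and unmentioned function symbols have the constant value $0$.

**Fact 1.** Every static formula is effectively equivalent to an *unnested* one, whose atoms have the forms $F\bar x$, $y=\mathsf f(\bar x)$, $x=y$, $z=\langle x,y\rangle$ and $y=f(x)$. Here $F$ and $\mathsf f$ are symbols of the signature, and all other letters are variables.

Indeed, one names subterms by quantified variables, defines projections from pairing, and replaces $z=\lambda x.t$ by $\Box\forall x\exists y\,(y=z(x)\wedge y=t)$.

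### 2.2 Pullback Updates

For a monotone $g:Z\to X$, the pullback $g^*M$ carries at $z$ the first-order structure that $M$ carries at $g(z)$, with the induced transports. An *event model* is a finite frame $E$ with a sentence $\mathrm{Pre}(e)$ for each $e\in E$. The update $M\otimes E$ is the pullback of $M$ along the projection from

$$X\otimes E=\{(w,e)\in X\times E : M,w\models\mathrm{Pre}(e)\},$$

which has the product order. Like any model, $M\otimes E$ interprets function types by its own exponentials.

One could instead retain the old function spaces as extra sorts. Reduction would then be immediate, but those sorts would cease to be function spaces. Two functions differing only at a deleted world would violate the modal extensionality law $\Box\forall x(fx=gx)\to f=g$ of [AKK14].

Call $\iota$ and the types $\iota^n\to\iota$ *portable*. An element $a$ of such a type at $w$ determines an element $a^\sharp$ at $(w,e)$: individuals are unchanged, and $(f^\sharp)_{(v,e')}=f_v$. We allow the formula $[E,e]\varphi$ whenever the free variables of $\varphi$ have portable types, and put

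$$M,w\models[E,e]\varphi[\bar a]\iff M,w\not\models\mathrm{Pre}(e)\ \text{ or }\ M\otimes E,(w,e)\models\varphi[\bar a^\sharp].$$

Bound variables are unrestricted, and preconditions may contain updates. The dual operator is $\langle E,e\rangle$. An announcement $\langle\sigma!\rangle$ is the case of one event with precondition $\sigma$.

Both of our main examples use the sentence

$$\delta\;:=\;\exists f{:}\,\iota\to\iota.\ \big(\Diamond\Box\forall x.\,fx=x\ \wedge\ \Diamond\Box\exists x.\,fx\ne x\big).$$

## 3 Public Announcements and Predicative Types

A failure of reduction might only mean that the static language lacks some routine type constructor. This section gives an example that withstands the usual ones.

### 3.1 Predicative Expansions

Regard a model as a many-sorted first-order modal model whose sorts are sheaves. A *predicative expansion* is obtained by finitely many steps, each adding one of the following.

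1. The limit or colimit of a finite diagram of sorts and function symbols, with its structure maps.
2. The constant sheaf $\mathbb N$, with zero and successor.
3. The subsheaf defined by a static formula $\Box\varphi(x)$, with its inclusion.
4. A symbol for a natural map whose graph is defined by a static formula.
5. The exponential of two sorts, with evaluation; or the dependent product of a map $A\to B$ along a map $B\to C$, with its projection to $C$ and the graph of its evaluation.

Each step may use the vocabulary added earlier. By Fact 1, every static simply typed formula is expressible in such an expansion.

Recall that a monotone $g$ is a *bounded morphism* if every $y\ge g(z)$ is $g(z')$ for some $z'\ge z$. Induction on formulas gives

**Fact 2.** If $g$ is a bounded morphism and $\varphi$ is a static many-sorted first-order formula, then $g^*N,z\models\varphi[\bar a]$ iff $N,g(z)\models\varphi[\bar a]$.

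### 3.2 The Example

Let $N$ have three worlds: a root $r$, strictly below two mutually accessible worlds $t^+$ and $t^-$. Put $D_r=\{0,0'\}$ and $D_{t^\pm}=\{0,1\}$. Both individuals at $r$ are transported to $0$, and the transports between $t^+$ and $t^-$ are identities. The letter $P$ holds at $r$ and $t^+$.

For a nonempty set $I$, take the frame

$$r<u<t_i^\pm\qquad(i\in I),$$

in which $t_i^+$ and $t_i^-$ are mutually accessible and worlds with different indices are incomparable. The map $g$ given by $r\mapsto r$, $u\mapsto t^-$ and $t_i^\pm\mapsto t^\pm$ is a surjective bounded morphism. Put $M_I=g^*N$.

The world $u$ forces a function to act in the same way on all branches. Announcing $P$ deletes $u$.

**Theorem 1.**

(a) *The same sequences of expansion steps can be performed on $N$ and on $M_I$, and the resulting expansions satisfy the same static sentences at $r$.*

(b) *The sentence $\langle P!\rangle\delta$ is false at $(N,r)$ and true at $(M_I,r)$ when $|I|\ge2$.*

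(c) *The static simply typed theory of $(M_I,r)$ is decidable. For infinite $I$, however, there is a computable map $\theta\mapsto\theta^*$, from arithmetical sentences of all finite orders to static simply typed sentences, such that $\theta$ is true iff $M_I,r\models\langle P!\rangle\theta^*$.*

*Proof.* (a) We show that after each step the expansion of $M_I$ is isomorphic to the pullback along $g$ of the expansion of $N$. Fact 2 then gives the claim.

Steps 1 and 2 are computed fiberwise. Step 3 is covered by Fact 2. In step 4, a formula $\varphi$ defines a natural map iff

$$\forall\bar x\,\big(\exists!y\,\varphi\wedge\forall y(\varphi\to\Box\varphi)\big)$$

holds at every world. By Fact 2 and surjectivity, this happens in both models or in neither, and the maps defined correspond.

For step 5, an element of the dependent product at $w$ consists of some $c\in C_w$ and a natural family $(\sigma_v)_{v\ge w}$. Here $\sigma_v$ is a section of $A_v\to B_v$ over the elements of $B_v$ that map to $c|v$. Reindexing such families along $g$ gives a natural comparison map that respects projection and evaluation. We check that it is bijective.

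In both models, every transport between non-root worlds is a bijection, because $t^+$ and $t^-$ are mutually accessible. So at $w\ne r$ a natural family amounts to an arbitrary choice of $\sigma_w$, in either model. At the root of $M_I$, it amounts to a pair $(\sigma_r,\sigma_u)$ compatible along $r\le u$, since $u$ lies below all other non-root worlds. At the root of $N$, it amounts to a pair $(\sigma_r,\sigma_{t^-})$ satisfying the same condition. The argument for exponentials is identical, with functions in place of sections.

(b) After the announcement, $M_I$ consists of $r$ and the incomparable worlds $t_i^+$. An element of $(\iota\to\iota)_r$ now consists of a self-map of $\{0,0'\}$ and, independently for each $i$, a self-map $f_i$ of $\{0,1\}$ fixing $0$. It witnesses $\delta$ iff some $f_i$ is the identity and some is not. This is possible iff $|I|\ge2$. The update of $N$ has only one leaf.

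(c) Every simple type has finite, computable fibers in $N$. Decidability follows from (a).

Now let $I$ be infinite, and work at the root of the updated model. The set $S=(\iota\to\iota)_r$ is infinite. For any type $A$, every function $A_r\to\{0,0'\}$ extends to an element of $(A\to\iota)_r$: take the constant function $0$ at each leaf. Fix either $c\in D_r$. Then every subset of $A_r$ has the form $\{x:Fx=c\}$.

We use this to code the full hierarchy of relations over $S$. Elements of $S$ code themselves. If objects of given relational types have codes in $A_1,\dots,A_n$, let $F:A_1\times\dots\times A_n\to\iota$ code the set of tuples having a code $\bar x$ with $F\bar x=c$. Every relation has a code. Membership and equality of coded objects are definable recursively:

$$\bar x\mathrel\varepsilon F:\equiv\exists\bar y\,(\bar y\approx\bar x\wedge F\bar y=c),\qquad F\approx F':\equiv\forall\bar x\,(\bar x\mathrel\varepsilon F\leftrightarrow\bar x\mathrel\varepsilon F').$$

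Let $\theta^*$ quantify $c$ existentially and say, in this coding, that some structure on a subset of $S$ satisfies the second-order Peano axioms and $\theta$. Since $S$ is infinite and those axioms are categorical, $\theta^*$ holds iff $\theta$ is true. ∎

With $|I|=2$, the models have three and six worlds. The example also refutes (1) at type $\iota\to\iota$, since no witness for $\delta$ has the form $f^\sharp$. Parts (a) and (b) show that no other reduction axiom can take its place.

## 4 A Hierarchy of Updates

One might next try to keep announcements, or other simple updates, as primitives and reduce the rest to them. This section shows that no bound on width suffices for that purpose.

### 4.1 Width

The width of a finite preorder is the largest number of pairwise incomparable elements. Successive updates by $E_1,\dots,E_n$ produce a subframe of $X\times E_1\times\dots\times E_n$, so we measure formulas by these products.

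For a finite frame $Q$, let $\mathrm{wd}_Q(\varphi)$ be the width of $Q$ when $\varphi$ is atomic. For static connectives and quantifiers, take the maximum over immediate subformulas. For updates, put

$$\mathrm{wd}_Q([E,e]\psi)=\max\Big(\mathrm{wd}_{Q\times E}(\psi),\ \max_{e'\in E}\mathrm{wd}_Q(\mathrm{Pre}(e'))\Big).$$

Note that $\mathrm{wd}_Q(\varphi)$ is always at least the width of $Q$. The *width* of $\varphi$ is $\mathrm{wd}_Q(\varphi)$ for a one-point $Q$. Static formulas have width $1$, and so do formulas whose updates are all announcements, however deeply nested.

### 4.2 Two-Layer Models

We need to control all simple types at once. A *two-layer model* has an upward closed set $U$ of *upper* worlds, with domain $\{0,1\}$. The remaining, *lower* worlds have domain $\{0\}$. Transports are inclusions. Write $U(w)=\{v\in U:v\ge w\}$. This set is connected when $w$ is upper.

Let $|A|$ be the ordinary set-theoretic interpretation of $A$ over $\{0,1\}$. Define subsets $G_A\subseteq|A|$ by

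$$G_\iota=\{0\},\qquad G_{A\times B}=G_A\times G_B,\qquad G_{A\to B}=\{f:f(G_A)\subseteq G_B\}.$$

**Lemma 1.** *In a two-layer model, $A_w$ can be identified with the set of functions $U(w)\to|A|$ that are constant on components and, if $w$ is lower, take values in $G_A$. Transport is restriction, and terms are evaluated pointwise. For portable types, $a^\sharp$ is the composite of $a$ with the update projection.*

*Proof.* We use induction on types. The cases of $\iota$ and products are immediate.

Let $f\in(A\to B)_w$. For $x\in U(w)$, we have $A_x=|A|$ and $B_x=|B|$, so $f_x$ is an element $\tilde f(x)$ of $|A\to B|$. Naturality between upper worlds makes $\tilde f$ constant on components. Naturality along $v\le x$ gives

$$f_v(a)(x)=\tilde f(x)(a(x))\qquad(v\ge w,\ a\in A_v,\ x\in U(v)). \tag{2}$$

Thus $\tilde f$ determines $f$. If $w$ is lower, take $v=w$ and let $a$ be constant with any value in $G_A$. Then (2) shows that $\tilde f(x)\in G_{A\to B}$. Conversely, for any $\tilde f$ with the stated properties, (2) defines a natural family.

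Terms commute with transport, and above an upper world all types and terms have their set-theoretic meaning. Hence terms are evaluated pointwise. The last assertion follows from the definition of $a^\sharp$. ∎

### 4.3 Two Covers

Fix $k\ge1$ and put $m=k+1$. Consider the graph with vertices $s,t,c_1,\dots,c_m$ and edges

$$d=\{s,t\},\qquad a_i=\{t,c_i\},\qquad b_i=\{c_i,s\}\qquad(1\le i\le m).$$

Let $H$ be the poset consisting of these vertices and edges, ordered by incidence with vertices below edges, together with a least element $r$. Take a propositional letter $P_x$ for each $x\in H$.

We will build two covers of the graph. They differ along the closed walk that takes each of the $m$ routes from $t$ to $s$ through a vertex $c_i$, returning each time along $d$. An update of width $k$ cannot keep these $k+1$ visits to $t$ apart.

Put $L=2k+1$ and choose a prime $q>L^m$. Define $\alpha,\beta\in\mathbb Z^m$ by

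$$\alpha_i=L^{i-1}\ \ (i<m),\qquad \alpha_m=-\sum_{i<m}\alpha_i,\qquad \beta_i=L^{i-1}\ \ (i\le m).$$

For $n\in\mathbb Z^m$ we then have

$$n\ne0,\quad \max_i|n_i|\le k,\quad \Big|\sum_i n_i\Big|\le k\quad\Longrightarrow\quad n\cdot\alpha\not\equiv0\ \text{ and }\ n\cdot\beta\not\equiv0\pmod q. \tag{3}$$

To see this, write $n\cdot\alpha=\sum_{i<m}(n_i-n_m)L^{i-1}$ and $n\cdot\beta=\sum_i n_iL^{i-1}$. All coefficients have absolute value below $L$, so both sums have absolute value below $q$. Such a sum vanishes only if all its coefficients do, since the first nonzero coefficient would have to be divisible by $L$. For $\beta$ this gives $n=0$. For $\alpha$ it makes all $n_i$ equal, and then $|mn_1|\le k<m$ gives $n=0$.

For $\gamma\in\{\alpha,\beta\}$ and $x\le y$ in $H\setminus\{r\}$, put $\gamma(x,y)=\gamma_i$ if $(x,y)=(t,a_i)$, and $\gamma(x,y)=0$ otherwise.

Call $Z$ *narrow* if it is a subframe of $H\times Q$ for a finite frame $Q$ of width at most $k$. In particular, $H$ is narrow. For any subframe $Z\subseteq H\times Q$, narrow or not, let $h:Z\to H$ be the projection. Call $z\in Z$ lower if $hz=r$ and upper otherwise. Define a frame $Z^\gamma$ over $Z$ as follows.

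- Over a lower point $z$ there is one world, also written $z$. It lies below every world over any $z'\ge z$.
- Over an upper point $z$ there are worlds $(z,j)$ for $j\in\mathbb Z/q$. We put $(z,j)\le(z',j')$ iff $z\le z'$ and $j'=j+\gamma(hz,hz')$.

This relation is transitive because $H\setminus\{r\}$ has no three-element chain. Let $M^\gamma(Z)$ be the two-layer model on $Z^\gamma$ whose upper worlds are the pairs $(z,j)$, with $P_x$ true exactly over $h^{-1}(x)$.

A *walk* is a finite sequence of upper points in which consecutive points are comparable. Its *vector* $n\in\mathbb Z^m$ has as $n_i$ the number of steps from $h^{-1}(t)$ to $h^{-1}(a_i)$, minus the number of steps in the reverse direction. A walk from $z$ to $z'$ has a unique lift to $Z^\gamma$ starting at $(z,j)$, and that lift ends at $(z',j+n\cdot\gamma)$. Every walk among the upper worlds of $Z^\gamma$ is such a lift.

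**Lemma 2.** *Let $Z$ be narrow, and let $\Gamma$ be a nonempty connected set of upper points. One of the following holds in both $Z^\alpha$ and $Z^\beta$.*

- *The worlds over $\Gamma$ form $q$ components, each containing exactly one world over each point of $\Gamma$. We then say that $\Gamma$ splits.*
- *The worlds over $\Gamma$ form one component.*

*Proof.* If every closed walk in $\Gamma$ has vector $0$, the description of lifts gives the first alternative.

Otherwise let $F=\Gamma\cap h^{-1}(t)$. Call a step from $F$ to $\Gamma\setminus F$ an *exit*, and a step in the opposite direction an *entry*. Among the closed walks in $\Gamma$ with nonzero vector, choose one with the fewest exits, and let $n$ be its vector.

The set $F$ embeds in $Q$, and points in different components of $F$ are incomparable. So $F$ has at most $k$ components. If the walk had more than $k$ exits, two would begin in the same component. Joining their starting points inside $F$ would cut the walk into two closed walks, each with fewer exits, whose vectors sum to $n$. One of these vectors would be nonzero, contradicting minimality.

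So the walk has at most $k$ exits, and equally many entries. Each $n_i$, and also $\sum_i n_i$, is the number of certain exits minus the number of certain entries. Hence (3) applies. Since $q$ is prime, repeating the walk connects all $q$ worlds over its base point, in both covers. Every world over $\Gamma$ is connected to one of these. ∎

### 4.4 The Hierarchy Theorem

Let $Z$ be narrow, and let $w\in Z^\alpha$ and $w'\in Z^\beta$ lie over the same point $z$. By Lemma 1, assignments to variables of types $A_1,\dots,A_l$ at these worlds are functions

$$\rho:U(w)\to\prod_j|A_j|,\qquad \rho':U(w')\to\prod_j|A_j|.$$

Write $U(z)$ for the set of upper points of $Z$ above $z$. Say that $\rho$ and $\rho'$ *match* in either of these cases.

- The point $z$ is upper, and they have the same constant value.
- The point $z$ is lower and, for each component $\Gamma$ of $U(z)$, their values on the components over $\Gamma$ form the same multiset.

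Dropping variables preserves matching. By Lemma 2, assignments to the empty list of variables always match.

**Lemma 3.** *Let $\pi:Z_1\to Z$ be a monotone map of narrow frames that commutes with the projections to $H$. Lift it to the covers by $(z,j)\mapsto(\pi z,j)$. Suppose that $\rho,\rho'$ match at a lower point $z$, and that $z_1$ is lower with $\pi z_1\ge z$. Then $\rho\circ\pi$ and $\rho'\circ\pi$ match at $z_1$.*

*Proof.* A component $\Gamma_1$ of $U(z_1)$ maps into a component $\Gamma$ of $U(z)$.

If $\Gamma$ does not split, then $\rho$ and $\rho'$ have the same single value over it. By Lemma 2, this value occurs on equally many components over $\Gamma_1$ in the two covers.

If $\Gamma$ splits, the $q$ worlds over any point of $\Gamma_1$ map into distinct components over $\Gamma$. So $\Gamma_1$ splits too, and in each cover $\pi$ induces a bijection from the components over $\Gamma_1$ to those over $\Gamma$. The multisets are unchanged. ∎

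**Theorem 2.** *For every $k\ge1$, the finite models $M^\alpha(H)$ and $M^\beta(H)$ agree at their roots on all simply typed sentences of width at most $k$. They disagree on a sentence $\langle E,e_0\rangle\delta$ of width $k+1$, where $E$ has $k+2$ events and Boolean preconditions. The frames of both models, and $E$, are posets.*

*Proof.* We prove the following by induction on $\varphi$, counting preconditions as subformulas:

> If $\mathrm{wd}_Q(\varphi)\le k$ and $Z\subseteq H\times Q$, then $\varphi$ has the same truth value in $M^\alpha(Z)$ and $M^\beta(Z)$ under matching assignments.

Let $(w,\rho)$ and $(w',\rho')$ match over $z$. Boolean connectives are immediate. The arguments below are symmetric in the two covers.

*Atoms.* Letters depend only on $z$. By Lemma 1, an equation holds iff it holds set-theoretically at every value of the assignment. Matching assignments have the same range.

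*Existential quantifiers.* If $z$ is upper, use the same witness in both models. If $z$ is lower, choose for each component $\Gamma$ of $U(z)$ a value-preserving bijection between the components over $\Gamma$ in the two covers. Copy the values of a witness along these bijections. By Lemma 1 the result is an element of the required type, and the extended assignments match.

*The modality $\Diamond$.* Let $v\ge w$ lie over $z_1$. We need a world $v'\ge w'$ over $z_1$ at which the transported assignments match.

- If $z$ is upper, take the successor of $w'$ over $z_1$.
- If $z$ and $z_1$ are both lower, apply Lemma 3 to the identity map.
- If $z$ is lower and $z_1$ is upper, let $\Gamma$ be the component of $z_1$ in $U(z)$. On some component over $\Gamma$, the assignment $\rho'$ has the value $\rho(v)$. By Lemma 2, that component contains a world $v'$ over $z_1$.

*Updates.* Let $\varphi=[E,e]\psi$, and drop the variables not free in $\psi$. By the induction hypothesis for the preconditions, each $\mathrm{Pre}(e')$ has a single truth value on all the worlds over a given point of $Z$, in both models. Define

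$$Z_1=\{(y,e')\in Z\times E:\mathrm{Pre}(e')\text{ holds over }y\}\subseteq H\times(Q\times E).$$

If $(z,e)\notin Z_1$, then $\varphi$ is true on both sides. Otherwise, regrouping coordinates gives $M^\gamma(Z)\otimes E\cong M^\gamma(Z_1)$ for both $\gamma$. Since $\mathrm{wd}_{Q\times E}(\psi)\le k$, the frame $Z_1$ is narrow. By Lemma 1, the updated assignments are obtained by composition with the projection. They match, trivially if $z$ is upper and by Lemma 3 if $z$ is lower. The induction hypothesis for $\psi$ completes this case.

Taking $Q$ to be a point and $Z=H$ proves the agreement.

For the disagreement, let $E$ consist of $e_0$ below pairwise incomparable events $e_1,\dots,e_m$. Reading the indices $1,\dots,m$ cyclically, put

$$\mathrm{Pre}(e_0)=P_r\vee\bigvee_iP_{c_i},\qquad \mathrm{Pre}(e_i)=P_s\vee P_d\vee P_t\vee P_{a_i}\vee P_{b_{i-1}}.$$

The updated models are $M^\gamma(Z)$ for one subframe $Z\subseteq H\times E$. Its only lower point is $(r,e_0)$, which lies below everything. The strict comparabilities among its upper points are exactly

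$$(s,e_i)<(d,e_i)>(t,e_i)<(a_i,e_i)>(c_i,e_0)<(b_i,e_{i+1})>(s,e_{i+1}).$$

They form a single cycle, with vector $(1,\dots,1)$. Since $\sum_i\alpha_i=0$, the upper part of $Z^\alpha$ has $q$ components. Since $0<\sum_i\beta_i<q$, the upper part of $Z^\beta$ is connected.

By Lemma 1, a function of type $\iota\to\iota$ at the root chooses either the identity or the constant $0$ on each component. It witnesses $\delta$ iff both choices occur. So $\langle E,e_0\rangle\delta$ holds at the root of $M^\alpha(H)$ and fails at the root of $M^\beta(H)$. ∎

The restriction to portable free variables is not responsible for the hierarchy. On two-layer models, composition with the projection defines $a^\sharp$ at every type, and the proof applies unchanged to that extension.

## 5 The Boundary of Reduction

This section gives two ways to restore reduction: enriching the types and restricting the models.

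### 5.1 A Type of Propositions

Add a base type $o$, with atoms $\mathrm{True}(t)$ for terms $t$ of that type. We treat two interpretations together.

- The fiber $o_w$ consists of all subsets of $\{v:v\ge w\}$. This is the Kripke case of the higher-order modal semantics of [AKK14].
- The fiber $o_w$ consists of the upward closed subsets only. This is the subobject classifier $\Omega$.

In both cases transport is restriction, and $\mathrm{True}(x)$ holds at $w$ iff $w\in x$. Fact 1 still holds, with $\mathrm{True}(x)$ as a further unnested atom. The portable types are unchanged.

Every family $(S_v\subseteq A_v)_{v\ge w}$ that is closed under transport is *represented* by some $R\in(A\to o)_w$, in the sense that $\mathrm{True}(Ra)$ holds at $v$ iff $a\in S_v$. Take $R_v(a)=\{v'\ge v:a|v'\in S_{v'}\}$. This lets us code a function in the updated model by its graphs, one for each event.

**Theorem 3.** *Under either interpretation of $o$, every formula is effectively equivalent, over all preorders, to a static formula with types over $\iota$ and $o$.*

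*Proof.* Working from the inside out, it suffices to treat $[E,e]\psi$ where the preconditions are static and $\psi$ is static and unnested. Abbreviate

$$\Box_{e'\ge e}\,\theta_{e'}\;:=\;\bigwedge_{e'\ge e}\Box(\mathrm{Pre}(e')\to\theta_{e'}).$$

All world–event pairs below belong to $X\otimes E$.

For each type $A$ we define a type $\hat A$, static formulas $x\approx_e y$, and partial surjections $\mathrm{dec}$ from $\hat A_w$ in $M$ onto $A_{(w,e)}$ in $M\otimes E$. The types and formulas do not depend on $M$. Elements in the domain of $\mathrm{dec}$ are *codes*. We maintain two properties.

(i) Transport along $(w,e)\le(v,e')$ takes codes to codes and commutes with $\mathrm{dec}$.

(ii) The formula $x\approx_e y$ holds at $w$ iff $x$ and $y$ code the same element at $(w,e)$.

Write $\forall_e x$ and $\exists_e x$ for quantifiers restricted by $x\approx_e x$.

*Individuals and products.* Individuals code themselves, and products are coded componentwise.

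*Propositions.* Let $\hat o$ be the finite product $o^E$. A tuple $x$ codes the set $\{(v,e')\ge(w,e):v\in x_{e'}\}$, provided this set is a proposition. The proviso is vacuous in the first interpretation. In the second it is expressed by

$$\Box_{e'\ge e}\big(\mathrm{True}(x_{e'})\to\Box_{e''\ge e'}\mathrm{True}(x_{e''})\big).$$

Two codes have the same value iff $\Box_{e'\ge e}(\mathrm{True}(x_{e'})\leftrightarrow\mathrm{True}(y_{e'}))$. This gives (ii), and (i) is immediate.

To code a proposition $S$, take $x_{e'}=\{v:(v,e')\in S\}$, closing upward in the second interpretation. In that case $S$ is upward closed, so the closure adds no world satisfying $\mathrm{Pre}(e')$.

*Functions.* Let $\widehat{A\to B}=(\hat A\times\hat B\to o)^E$, and write $R_{e'}xy$ for $\mathrm{True}(R_{e'}\langle x,y\rangle)$. Say that $R$ codes $f$ at $(w,e)$ if, for all $(v,e')\ge(w,e)$ and all codes $x,y$ there,

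$$R_{e'}xy\text{ holds at }v\iff f_{(v,e')}(\mathrm{dec}\,x)=\mathrm{dec}\,y. \tag{4}$$

Since decoding is surjective for $A$ and $B$, this determines $f$ uniquely. Property (i) is immediate.

To find a code for $f$, fix $e'\ge e$. Collect the pairs of codes satisfying the right side of (4), at all $v\ge w$ where $\mathrm{Pre}(e')$ holds, and close this family under transport in $X$. By (i) and the naturality of $f$, the closure adds no pair at a world satisfying $\mathrm{Pre}(e')$. Let $R_{e'}$ represent the closure. The components with $e'\not\ge e$ are arbitrary.

A tuple $R$ is a code iff the conjunction of the following formulas holds under $\Box_{e'\ge e}$:

$$\forall_{e'}x\ \exists_{e'}y\ R_{e'}xy,$$
$$\forall_{e'}x,x',y,y'\ \big(x\approx_{e'}x'\wedge R_{e'}xy\to(R_{e'}x'y'\leftrightarrow y\approx_{e'}y')\big),$$
$$\forall_{e'}x,y\ \big(R_{e'}xy\to\Box_{e''\ge e'}R_{e''}xy\big).$$

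The first two say that (4) defines a function at each pair $(v,e')$. The third says that these functions are natural. Two codes have the same value iff $\Box_{e'\ge e}\forall_{e'}x,y\,(R_{e'}xy\leftrightarrow R'_{e'}xy)$. This gives (ii).

*Formulas.* Define $\psi^e$ by giving each variable of type $A$ the type $\hat A$. Keep the atoms $F\bar x$ and $y=\mathsf f(\bar x)$, commute with the Boolean connectives, and put

$$(x=y)^e=(x\approx_e y),\qquad(z=\langle x,y\rangle)^e=(z\approx_e\langle x,y\rangle),\qquad(y=f(x))^e=f_exy,$$
$$\mathrm{True}(x)^e=\mathrm{True}(x_e),\qquad(\forall x.\chi)^e=\forall_e x.\chi^e,\qquad(\Box\chi)^e=\Box_{e'\ge e}\chi^{e'}.$$

By induction, $\psi^e$ holds of codes at $w$ iff $\psi$ holds of their values at $(w,e)$. Quantifiers use surjectivity, and $\Box$ uses (i).

Finally, let $f:\iota^n\to\iota$ be free in $\psi$. Any $R$ satisfying

$$\bigwedge_{e'\in E}\Box\forall x\forall y\,(R_{e'}xy\leftrightarrow y=f(x))$$

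codes $f^\sharp$. Such an $R$ exists because the graph of $f$ is closed under transport. Let $\eta$ be the conjunction of these conditions, with a fresh variable $R$ for each free function variable, and use those variables in $\psi^e$. Then $[E,e]\psi$ is equivalent to $\mathrm{Pre}(e)\to\exists\bar R\,(\eta\wedge\psi^e)$. ∎

### 5.2 Classes of Frames

We return to simple types over $\iota$. A class of frames *admits reduction* if every formula with event frames in the class has a static equivalent on all models over the class.

**Theorem 4.** *Updates are eliminable on models whose transports are bijections, and in particular on constant-domain models. A class of preorders closed under isomorphism, nonempty subframes and binary products admits reduction iff all its members are equivalence relations.*

*Proof.* Suppose the transports of $D$ are bijections. By induction on types, $A_w$ is the full set-theoretic type over $D_w$, with the induced bijections as transports. Indeed, a function at $w$ extends uniquely to a natural family by conjugation. This description is preserved by pullback. So $[E,e]\psi$, for static $\psi$, is equivalent to $\mathrm{Pre}(e)\to\psi^e$, where the translation now fixes atoms, commutes with Boolean connectives and quantifiers, and has $(\Box\chi)^e=\Box_{e'\ge e}\chi^{e'}$. Updates preserve bijectivity of transports, so this eliminates nested updates as well.

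Over an equivalence relation, all transports are bijections. This gives one direction of the second claim.

If the class has a non-symmetric member, it contains the two-element chain. It then contains every nonempty finite poset, since each embeds in a power of that chain. Theorem 2 with $k=1$ refutes reduction. ∎

Of the three logics in Kishida's completeness theorem, this settles S4 and S5. For K, a Kripke sheaf on an arbitrary frame assigns a function to each edge. It is therefore a functor on the category of paths, and its exponentials are natural families indexed by paths. With this interpretation we have

**Theorem 5.** *Over arbitrary Kripke frames, some sentence with one announcement has no static simply typed equivalent.*

*Proof.* For $n\ge1$, take the frame with edges $0\to1\to\dots\to n$. Its category of paths is a linear order. Put $D_i=\{0,1,2\}$ for $i<n$ and $D_n=\{0,2\}$. Transports are identities, except that the last sends $1$ to $0$.

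Let $P$ hold everywhere in $M$, and everywhere except at $n$ in $M'$. The two models interpret all types and terms identically. They therefore agree at world $0$ on static formulas of modal depth below $n$. Now consider

$$\langle P!\rangle\,\forall x,y,x',y'\,\big(x\ne y\to\exists f{:}\,\iota\to\iota.\ (fx=x'\wedge fy=y')\big).$$

It holds at world $0$ of $M'$, where only identity transports survive. It fails at world $0$ of $M$, since a natural function cannot fix $0$ and send $1$ to $2$. As $n$ is arbitrary, there is no static equivalent. ∎

## 6 Connections to Earlier Work

The closest predecessor is [Kis17], which generalizes the sheaf semantics for announcements in [Kis13]. Reduction axioms have since been given for term-modal logics [LAR20] and for de re updates [CTW21], and Ye [Ye22] extends propositional product update to topological categories. These languages do not quantify over exponentials of sheaves. The static semantics used here comes from [AB00] and [AKK14], which do not treat updates. To our knowledge, the expressive power of the combination has not been studied before.

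Failure of reduction is familiar in the presence of common knowledge [BMS98], where it is repaired by passing to a richer static language [BEK06]. Our S4 examples use one transitive modality and no iteration operator. Their source is the naturality of functions, and Theorem 4 explains why they do not appear in constant-domain semantics.

Zvesper [Zve10] proved closure under product update for modal logic with propositional quantifiers. Theorem 3 is a counterpart for all finite types over varying domains. It combines the device of using one predicate per event with the standard coding of higher types by partial equivalence relations, which goes back to Gandy [Gan56].

The lower bounds also use familiar tools. The preservation of dependent products in Theorem 1 is an instance of local connectedness of a geometric morphism [BP80]. The sets $G_A$ form a unary logical relation [Sta85]. The frames $Z^\gamma$ are voltage covers [GT87], and comparing differently twisted structures is in the spirit of Cai, Fürer and Immerman [CFI92]. The step specific to updates is Lemma 2, which shows that the cycles of a narrow frame are generated by cycles with at most $k$ exits from a fiber.

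## 7 Conclusion and Future Work

With standard exponentials, Kishida's reduction extends to simple types for S5, but not for S4 or K. Over S4 the simply typed dynamic language has a strict hierarchy indexed by width, and a type of propositions collapses that hierarchy to the static language.

Three questions remain. Theorem 2 uses more letters as $k$ grows, and we do not know whether every level is strict over one fixed finite vocabulary. We also do not know whether the hierarchy persists with the constructors of Section 3. Finally, width can grow under composition, so Theorem 2 leaves open whether finitely many event frames, nested without bound, can express all typed updates.
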